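\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{array}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}{\overline{\Delta}}
\newcommand{\ex}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\onecolumn

\title{Whether Periodic Arrivals Minimize Discrete Age of Information of a Non-preemptive Bufferless System Without Feedback Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of information (AoI) of a bufferless status updating system can be evaluated for general interarrival and service times. This paper studies the choice of the arrival process. We consider one source and one non-preemptive server in discrete time, with i.i.d. service times, no feedback and no constraint on the arrival rate. We prove that, for some fixed integer $N$, no algorithm can decide from a rational service distribution on $\{1,\dots,N\}$ whether a constant interarrival time minimizes average AoI among all arrival processes. It is also undecidable whether renewal arrivals achieve the minimum. Moreover, the service distributions for which periodic arrivals are optimal cannot be described by finitely many polynomial inequalities. These results concern exact optimality: for bounded service times, the minimum average AoI can be computed to any prescribed accuracy.
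\end{abstract}

\section{Introduction}

A remote controller acts on the last measurement it has received, so its performance depends on how old that measurement is. Age of information (AoI) \cite{kaul} measures this staleness, and a survey of its theory is given in \cite{survey}. In many systems the channel fixes the service time, while the designer chooses when packets are generated. A main reason for analyzing AoI under general arrival processes is to learn which arrival process should be used. The first candidate is always the periodic one.

The aim of this paper is to settle whether the optimality of periodic arrivals can be characterized. We consider the discrete time, non-preemptive, bufferless system of Zhang \emph{et al.} \cite{zhang}, with a general bounded service time. The source receives no feedback and its rate is unconstrained. We prove that the optimality of periodic arrivals is undecidable, even if the service time is bounded by a fixed constant and its distribution is arbitrarily close to one fixed distribution (Theorem \ref{T3}). No criterion made of finitely many polynomial inequalities exists either (Corollary \ref{C1}). Whether some renewal process beats periodic arrivals is decidable, but whether renewal processes are as good as general ones is not (Corollary \ref{C2}).

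For a given renewal arrival process, the evaluation of AoI is well understood. Soysal and Ulukus \cite{soysal} obtained average AoI of G/G/1/1 systems in continuous time. In \cite{zhang}, the probability generating function of discrete AoI was found for preemptive G/G/1/1 and non-preemptive G/Geo/1/1 queues. Cao \cite{cao} then characterized the AoI distribution of discrete non-preemptive G/G/1/$C$ queues. Results on the choice of the arrival process are partial. Talak, Karaman and Modiano \cite{talak} asked whether determinacy minimizes AoI. For exponential service, they proved that periodic arrivals are the best renewal process of a given rate in first-come first-served and in preemptive queues. For the non-preemptive bufferless queue, it was shown in \cite{soysal} that periodic arrivals minimize an upper bound on average AoI. For an erasure link with several blocklengths and no feedback, Wegener and Jorswieck \cite{wegener} showed that a constant schedule can be suboptimal, and gave sufficient conditions for and against its optimality. With feedback the problem has a complete solution: for i.i.d. service times, Sun \emph{et al.} \cite{sun} proved that a waiting rule with one threshold is optimal.

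A source without feedback controls a Markov chain that it cannot observe. For general chains, such problems are undecidable \cite{paz,madani}, also in fixed dimension \cite{blondel}. Chatterjee \emph{et al.} \cite{chatterjee} showed that for ergodic chains the long-run average value can be approximated, while the exact problem stays undecidable. In queueing theory, undecidability is known for the stability of multiclass systems with unbounded buffers \cite{gamarnik,katz}. All these reductions are free to design transition matrices, routes or priorities. Here there is one source, one server and no buffer, and only the service distribution can be designed. Our work is to build a distribution under which certain arrival patterns simulate a given weighted automaton exactly, while no other pattern is of any use. The encoding of Post's correspondence problem in an automaton is classical \cite{paz,blondel}. Hiding a signed automaton in a small perturbation of a stochastic one is an idea of Turakainen \cite{turakainen}, and our lower bound counts defects in the manner of Peierls \cite{peierls}.

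Section \ref{sec2} gives the model and reduces the problem to cyclic schedules. In Section \ref{sec3} we construct the service distribution and find average AoI exactly for a family of coded schedules. Section \ref{sec4} deals with all other schedules. The undecidability theorem and its consequences are proved in Section \ref{sec5}, and Section \ref{sec6} concludes the paper.

\section{System Model and Problem Formulation}\label{sec2}

Time is slotted, and intervals of slots are sets of integers. At most one packet arrives at the beginning of a slot. It is accepted if the server is empty and is discarded otherwise. A packet accepted in slot $a$ with service time $S$ is delivered at the end of slot $a+S-1$. Service times are i.i.d. on $\{1,\dots,N\}$, and we write $f(s)=\Pr\{S=s\}$ and $\bar F(s)=\Pr\{S>s\}$. The AoI $\Delta(t)$ at the end of slot $t$ equals the service time of the delivered packet if there is a delivery in that slot, and equals $\Delta(t-1)+1$ otherwise. The system starts empty in slot $0$, with $\Delta(-1)=0$.

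An \emph{arrival process} is any random set $A$ of slots that is independent of the service times. Its average AoI is
\[
\av(A)=\limsup_{T\to\infty}\frac1T\sum\nolimits_{t=0}^{T-1}\E[\Delta(t)].
\]
Let $\av^*$, $\av_{\rm ren}$ and $\av_{\rm per}$ be the infimum of $\av(A)$ over all arrival processes, over those with i.i.d. interarrival times, and over those with a constant interarrival time. Thus $\av^*\le\av_{\rm ren}\le\av_{\rm per}$. We say that \emph{periodic arrivals are optimal} if $\av_{\rm per}=\av^*$.

A \emph{cyclic schedule} is a nonempty deterministic set $A\subset\Z$ with $A+T=A$ for some $T\ge1$. The source uses its nonnegative part.

\begin{Lemma}\label{L1}
$\av^*$ is the infimum of $\av(A)$ over cyclic schedules. For rational $f$, it can be computed to any prescribed accuracy.
\end{Lemma}

\begin{IEEEproof}
Let $\Sigma=\sum_{t=0}^{T-1}\Delta(t)$, and let $V_T$ be the minimum of $\E[\Sigma]$ over subsets of $[0,T)$. Sending every $N$ slots shows that $V_T\le2NT$. We claim that
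\begin{equation}\label{approx}
\frac{V_T}{T+N}\le\av^*\le\frac{V_T+3N\sqrt{2V_T}+8N^2}{T+2N},
\end{equation}
and that a cyclic schedule satisfies the upper bound. The two bounds differ by at most $(6N\sqrt{NT}+8N^2)/T$, so the claim proves the lemma.

In any window of $T+N$ slots, the server is empty at the beginning of one of the first $N$ slots. Given $A$ and the past, the $T$ slots starting from the first such slot have expected total AoI at least $V_T$. This gives the lower bound.

For the upper bound, take a set attaining $V_T$, add an arrival in slot $T+N$, and repeat with period $T+2N$. Every cycle after the first starts with an empty server and with AoI $N$ in place of $0$. This adds $N$ in each of the first $T$ slots that precede the first delivery, and there are at most $\sqrt{2\Sigma}$ such slots. From initial AoI $0$ we have $\Delta(T-1)\le N+\sqrt{2\Sigma}$. Hence AoI is at most $4N+\sqrt{2\Sigma}$ in the last $2N$ slots of the cycle. Jensen's inequality completes the proof.
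\end{IEEEproof}

For a cyclic schedule $A$, let $[t]_A$ be the least element of $A$ that is at least $t$. Let $y_b$ be the gap from $b\in A$ to the next arrival. If a packet is accepted in slot $a$, the next one is accepted $G_a=[a+S]_A-a$ slots later. Let $x_a$ be the long-run fraction of the arrivals $a+jT$ that are accepted, and put $x_a=0$ for $a\notin A$.

\begin{Lemma}\label{L2}
If $f(1)>0$, then $(x_a)_{a\in A}$ is the unique $T$-periodic solution of
\begin{equation}\label{busy}
\sum\nolimits_{a\le b}x_a\bar F(b-a)=1\qquad(b\in A).
\end{equation}
It satisfies
\begin{equation}\label{flow}
x_b=\sum\nolimits_{a<b}x_a\Pr\{[a+S]_A=b\}\qquad(b\in A),
\end{equation}
and, with sums over one period,
\begin{equation}\label{age}
\sum\nolimits_a x_a\E[G_a]=T,\qquad \av(A)=\E[S]-\frac12+\frac1{2T}\sum\nolimits_a x_a\E[G_a^2].
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The slots of accepted packets, modulo $T$, form a Markov chain. It is irreducible because $f(1)>0$. During the slot of an arrival the server holds exactly one packet, which gives (\ref{busy}). Subtracting (\ref{busy}) at two consecutive arrivals gives (\ref{flow}). So every periodic solution of (\ref{busy}) is an invariant vector of the chain, and (\ref{busy}) fixes its scale.

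Suppose two consecutive accepted packets are $G$ slots apart and have service times $S$ and $S'$. From the first delivery until just before the second, AoI runs through $S,\dots,G+S'-1$. These values add up to $\binom G2+GS'+\binom{S'}2-\binom S2$, and $S'$ is independent of $G$. Averaging over time gives (\ref{age}).
\end{IEEEproof}

\section{Discrete Age of Information of System with Designed Service Time: Coded Arrivals Case}\label{sec3}

We compare all schedules with $P\Z$, for an integer $P$ chosen below. Put $q(s)=P\lceil s/P\rceil-P$, and define the \emph{excess} of a cyclic schedule by
\begin{equation}\label{excess}
\ex(A)=\sum\nolimits_{a\in A\cap[0,T)}x_a\,c(a),\qquad c(a)=\E\big[(G_a-P)^2-q(S)^2\big].
\end{equation}
Then $\ex(P\Z)=0$. Our service distribution will satisfy
\begin{equation}\label{cal}
\E[q(S)^2]=P^2.
\end{equation}
Under (\ref{cal}) we have $c(a)=\E[G_a^2-2PG_a]$, and (\ref{age}) yields
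\begin{equation}\label{sign}
\ex(A)=2T\big(\av(A)-\av(P\Z)\big).
\end{equation}
Also, telescoping $G_a^2-2PG_a$ over the gaps that make up $G_a$ gives
\begin{equation}\label{ctail}
c(a)=P^2-\E[q(S)^2]+\sum\nolimits_{b\in A,\,b\ge a}\bar F(b-a)\,y_b\big(y_b+2(b-a)-2P\big).
\end{equation}

A \emph{weighted automaton} of dimension $D$ consists of real $D\times D$ matrices $M_1,M_2$ and vectors $\alpha,\beta\in\mathbb R^D$. It gives a word over $\{1,2\}$ the weight
\[
R(\ell_1\cdots\ell_j)=\beta^{\mathsf T}M_{\ell_j}\cdots M_{\ell_1}\alpha.
\]
Fix $D$, let $m=3D+4$, and define
\[
n_i=n_0+\Lambda i+i^2,\qquad h_i=n_{i+1}-n_i,\qquad W=n_{2m+1},\qquad w=W-n_1,\qquad P=3W.
\]
We take the integer $\Lambda$ large in terms of $m$. We then take the integer $n_0$ large in terms of $m$ and $\Lambda$, with $W$ even. In particular $w<n_1$ and $\Lambda>2(2m+2)^2$. The number $n_i-n_j$ then determines both $i-j$ and $i^2-j^2$, so that
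\begin{equation}\label{sidon}
\text{the differences } n_i-n_j,\quad 1\le i,j\le2m+1,\ i\ne j,\quad\text{are distinct and nonzero.}
\end{equation}

A \emph{frame} of $A$ is an interval $[b,b+P)$ such that $b,b+P\in A$ and $A$ has no point in $(b+W,b+P)$. Distinct frames are disjoint, because $2W<P$. The arrival $b$ is the \emph{head} of the frame, and its other arrivals are \emph{extras}. The set $X=(A-b)\cap[1,W]$ is its \emph{pattern}.

The service time will equal $W+1$ with probability close to one. So heads are usually accepted, and an extra is accepted only after an unusual service time. Consider a service that begins at a head and has length $s$ (\emph{short}) or $P+s$ (\emph{long}), where $1\le s\le W$. Suppose it ends in a frame with pattern $X$. We say it is \emph{caught} at $n=[s]_X$ if $X$ has a point at least $s$. If it is not caught, it adds nothing to (\ref{excess}). If it is caught, it adds $(n-P)^2$ in the short case and $n^2-P^2$ in the long case. The packet accepted at offset $n$ then usually adds $n^2$. This leads to
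\[
\psi_0(n)=(n-P)^2+n^2,\qquad\psi_1(n)=2n^2-P^2,
\]
and, for a measure $g$ on the short and long lengths, to
\[
\Phi_g(X)=\sum\nolimits_{1\le s\le\max X}\Big(g(s)\,\psi_0([s]_X)+g(P+s)\,\psi_1([s]_X)\Big),\qquad\Phi_g(\emptyset)=0.
\]

We now choose $g$ so that the only good nonempty patterns are
\[
X_1=\{n_1,n_3,\dots,n_{2m-1},W\},\qquad X_2=\{n_2,n_4,\dots,n_{2m},W\}.
\]
For $1\le i\le2m+1$, let $\pi_i=(n_i+n_{i+1})/2+\kappa_i$, where $\kappa_1=\kappa_{2m}=1$ and all other $\kappa_i$ equal $2$. The measure $g$ consists of $2m+1$ \emph{lumps} and an atom of mass $\gamma$ at $P+W$. Lump $i$ has mass $1/h_i$. A fraction $2\pi_i/P$ of it is short and the rest is long. For $i\ge2$, the two parts sit at $n_{i-1}+1$ and $P+n_{i-1}+1$. For $i=1$, the short part is uniform on $[1,w]$ and the long part sits at $P+n_1$. Let $\xi_\ell(n)>0$ be the mass of $g$ caught at the point $n$ of $X_\ell$, and let $\mu$ be the total mass of $g$.

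\begin{Lemma}\label{L3}
There is a rational $\gamma>0$ such that $\Phi_g(X)\ge0$ for all $X\subset[1,W]$, with equality exactly for $\emptyset$, $X_1$ and $X_2$. Moreover,
\begin{equation}\label{moments}
\sum\nolimits_n\xi_1(n)=\sum\nolimits_n\xi_2(n)=\mu,\qquad\sum\nolimits_n n\,\xi_1(n)=\sum\nolimits_n n\,\xi_2(n).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Points of $X$ below $n_1$ catch only short mass, and the first of them catches the mass at $s=1$. The function $\psi_0$ is positive and strictly decreasing on $[1,W]$, so deleting these points strictly lowers $\Phi_g$. We may therefore assume $X\subset[n_1,W]$. Each lump is then caught as a whole or not at all. If lump $i$ is caught at $n$, it contributes
\[
\frac{2(n-\pi_i)^2+\zeta_i}{h_i},\qquad\zeta_i=4\pi_iP-2\pi_i^2-P^2.
\]
As $n_0\to\infty$ we have $\pi_i/P\to1/3$ and $\zeta_i/P^2\to1/9$. So $\zeta_i>0$, and $\Phi_g(X)>0$ whenever $X\ne\emptyset$ and $W\notin X$.

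Let $W\in X$. Then $\Phi_g(X)=2Q(X)+\sum_i\zeta_i/h_i+\gamma\psi_1(W)$, where $Q(X)$ is the sum of the terms $(n-\pi_i)^2/h_i$. We compare $Q(X)$ with $Q_0=\sum_i(n_i-\pi_i)^2/h_i$. The lumps caught at one point $n$ form a block of consecutive indices. If the block ends with $j$, then $n\le n_j$, and $n$ is the first point of $X$ in $(n_{j-1},n_j]$. There are three cases.

\begin{itemize}
\item The block is $\{j\}$. Since $\pi_j>n_j$, the unique best point is $n=n_j$. The change from $Q_0$ is then $0$.
\item The block is $\{j-1,j\}$. We have
\[
\frac{\pi_{j-1}-n_j}{h_{j-1}}+\frac{\pi_j-n_j}{h_j}=\frac{\kappa_{j-1}}{h_{j-1}}+\frac{\kappa_j}{h_j}>0,
\]
so again the unique best point is $n=n_j$. The change is $n_{j-1}+n_j-2\pi_{j-1}=-2\kappa_{j-1}$. We call lump $j-1$ \emph{delayed}.
\item The block has $r\ge3$ lumps. Since consecutive $\pi_i$ differ by $\Lambda+O_m(1)$ and $h_i=\Lambda+O_m(1)$, the change is at least
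\[
\frac{\Lambda r(r^2-1)}{12}-\frac{\Lambda r}4-O_m(1)\ge\frac{5\Lambda}4-O_m(1).
\]
For large $\Lambda$ this exceeds $2\sum_i\kappa_i$, so such a block does not occur in a minimizer of $Q$.
\end{itemize}

The delayed lumps form an independent set in the path $1,\dots,2m$, and $\kappa_i$ is the degree of vertex $i$. So the sum of their $\kappa_i$ is the number of edges they cover. This is largest exactly when every edge is covered, that is, when they are all the even or all the odd indices. Hence the minimizers of $Q$ are exactly $X_1$ and $X_2$. As $\psi_1(W)=-7W^2<0$, a positive rational $\gamma$ makes their common value of $\Phi_g$ zero.

Both patterns catch all of $g$. Each delays $m$ lumps, and a delay moves a mass $1/h_i$ by $h_i$. So both first moments equal $\sum_in_i/h_i+m+\gamma W$.
\end{IEEEproof}

A \emph{coded schedule} is given by a periodic sequence $(\ell_k)_{k\in\Z}$ over $\{1,2\}$. Its frame $k$ is $[kP,(k+1)P)$ and has pattern $X_{\ell_k}$.

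From now on, $\eps$ is the reciprocal of a large integer. The constants in $O(\cdot)$, and the positive constants $C$ and $c_0$, depend only on $D$. Put $N=(\eps^{-4}+\frac12)P$, and consider
\begin{equation}\label{f0}
f^\circ=\rho\,\mathbf 1_{\{W+1\}}+\eps\,\mathbf 1_{\{P-w\}}+\eps^2\tilde g+\theta\,\mathbf 1_{[1,N]},
\end{equation}
where $\tilde g$ is close to $g$ and $\rho$ makes the total mass one. The uniform part provides (\ref{cal}). The atom at $W+1$ will force a good schedule to consist of frames, and $\tilde g$ will select their patterns. The atom at $P-w$ will penalize switching between empty and nonempty patterns.

\begin{Lemma}\label{L4}
For small $\eps$ there are a rational measure $\tilde g=g+O(\eps)$, with the same support as $g$ and equal to $g$ on $[1,w]$, and a rational $\theta=(3/P+O(\eps))\eps^{12}$ with the following properties. The distribution $f^\circ$ satisfies (\ref{cal}). Under $f^\circ$, every coded schedule has excess zero and acceptance probabilities
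\begin{equation}\label{x0}
x^\circ_{kP}=\frac1{B_0},\qquad x^\circ_{kP+n}=\frac{\eps^2\xi_{\ell_k}(n)}{B_0}\quad(n\in X_{\ell_k}),
\end{equation}
where $B_0$ does not depend on the schedule. Their sum over a frame is $\bar x=(1+\eps^2\mu)/B_0>1$.
\end{Lemma}

\begin{IEEEproof}
We use $2m+4$ unknowns. These are an addition to the long part of each lump, a transfer of mass from the long to the short part in lumps $2$ and $3$, and the number $\theta\eps^{-12}$. Whatever their values, the tail $\bar F^\circ$ of (\ref{f0}) has two properties.

\begin{itemize}
\item[(a)] On $[0,w]$ it is affine, namely $\bar F^\circ(s)=1-sf^\circ(1)$.
\item[(b)] Let $j\ge1$ and $n'\in\{0\}\cup[n_1,W]$. The map $n\mapsto\bar F^\circ(jP+n'-n)$ is affine on $[n_1,W]$. Its slope is $\theta$ for $j\le\eps^{-4}$ and $0$ for larger $j$.
\end{itemize}

For (b), the arguments lie in $[2W,P-n_1]$, in $[P-w,P+w]$, or above $P+W$. The first three parts of (\ref{f0}) have a constant tail on each of these ranges. The uniform part has tail $\theta(N-s)^+$, and $|n'-n|<P/2$.

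Let $\hat x$ be the vector (\ref{x0}) without the factor $1/B_0$. Evaluate the left side of (\ref{busy}) for $\hat x$ at an arrival $b=kP+n'$. By (b) and (\ref{moments}), the contribution of earlier frames depends only on $n'$. So does that of frame $k$. This is clear for $n'=0$, an offset $0<n'<W$ determines $\ell_k$, and for $n'=W$ it follows from (a) and (\ref{moments}). Call the value $B_{n'}$. For $n_i\in X_\ell$, formula (\ref{f0}) gives
\begin{equation}\label{Bdiff}
B_{n_i}-B_0=\eps^2\Big(\sum\nolimits_{n\le n_i}\xi_\ell(n)-\sum\nolimits_{1\le s\le n_i}\big(\tilde g(s)+\tilde g(P+s)\big)\Big)+O(\eps^3).
\end{equation}

Next, split (\ref{ctail}) according to the frame of $b$. If $a$ is a head, each piece depends on a single letter. Let $a=kP+n$ be an extra. The piece from frame $k$ depends only on $n$ and $\ell_k$. By (b), the piece from frame $k+j$ is a polynomial in $n$ of degree at most two, whose coefficients depend only on $j$ and $\ell_{k+j}$. Its quadratic coefficient is $-2\theta P$ or $0$ for either letter, since the gaps of a frame add up to $P$. We conclude that
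\begin{equation}\label{affine}
c(kP+n)\ \text{depends on the letters after $\ell_k$ only through an affine function of $n$.}
\end{equation}
By (\ref{moments}), no term of $\sum_a\hat x_ac(a)$ involves two letters once the extras of each frame are summed. Over one period this sum therefore equals $\sum_k\Psi_{\ell_k}$, for two numbers $\Psi_1,\Psi_2$. We evaluate them on constant sequences. An extra has $c(kP+n)=n^2+O(\eps)$. For a head, the atoms at $W+1$ and $P-w$ contribute $0$, and the uniform part contributes $O(\theta N^2)=O(\eps^4)$. Thus
\begin{equation}\label{Psi}
\Psi_\ell=\eps^2\Phi_{\tilde g}(X_\ell)+O(\eps^3).
\end{equation}

Now impose (\ref{cal}) together with
\[
\eps^{-2}(B_{n_i}-B_0)=0\quad(1\le i\le2m+1),\qquad\eps^{-2}\Psi_1=\eps^{-2}\Psi_2=0.
\]
Since $\hat x$ is prescribed, this is a rational linear system in the unknowns. The estimates above hold uniformly for bounded unknowns, so its coefficients are within $O(\eps)$ of those of a limit system. In the limit, (\ref{cal}) reads $\theta\eps^{-12}P^3/3=P^2$. The equations from (\ref{Bdiff}) say that all additions vanish. By Lemma \ref{L3} and $\psi_0(n)-\psi_1(n)=2P(P-n)$, the equations from (\ref{Psi}) then form a homogeneous system for the two transfers, with matrix
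\[
2P\begin{pmatrix}P-n_3&P-n_3\\P-n_2&P-n_4\end{pmatrix}.
\]
This matrix is nonsingular. So the limit system has a unique solution, and in it $\tilde g=g$. For small $\eps$, the exact system has a rational solution within $O(\eps)$ of this one, and $f^\circ$ is then a probability distribution.

Lemma \ref{L2} now gives (\ref{x0}), and the excess is zero. Finally, $B_0=1+\eps^2\mu'+O(\eps^3)$, where $\mu'<\mu$ is the long mass of $g$. Hence $\bar x>1$.
\end{IEEEproof}

Under $f^\circ$, all coded schedules are exactly tied with $P\Z$. A small perturbation can now make any automaton break the tie.

\begin{Theorem}\label{T1}
Let $\eps$ be small in terms of $D$. For every weighted automaton of dimension $D$ and every sufficiently small $\delta>0$, there is a distribution $f$ on $[1,N]$ with the following properties.
\begin{enumerate}
\item It satisfies (\ref{cal}) and $|f-f^\circ|\le\theta/2$, and it equals $f^\circ$ outside $[P-w,P+w+1]$.
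\item In every coded schedule, the acceptance probabilities of each frame add up to $\bar x$.
\item Every coded schedule has excess
\begin{equation}\label{series}
\ex(A)=\sum\nolimits_k\sum\nolimits_{j\ge1}\delta^{j+1}R(\ell_{k-j+1}\cdots\ell_k),
\end{equation}
where $k$ runs over one period.
\end{enumerate}
The vector $(f-f^\circ)/\delta$ does not depend on $\delta$ and is affine in $\beta$. For a rational automaton it is rational and computable, and an admissible range of $\delta$ is computable.
\end{Theorem}

\begin{IEEEproof}
Split the first $3D+3$ points of $X_\ell$ into consecutive triples, numbered $r=0,\dots,D$. Let $t_{\ell,r}$ be the last point of triple $r$, and let $t_{\ell,*}$ be the remaining point of $X_\ell\setminus\{W\}$. The first two points of each triple are \emph{write points}. The points $t_{\ell,1},\dots,t_{\ell,D},t_{\ell,*}$ are \emph{read points}.

Let $\Xi_{\ell,r}$ be the vector supported on triple $r$ with
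\[
\sum\nolimits_n\Xi_{\ell,r}(n)=\sum\nolimits_n n\,\Xi_{\ell,r}(n)=0,\qquad\Xi_{\ell,r}(t_{\ell,r})=1.
\]
Its second moment $\sum_nn^2\Xi_{\ell,r}(n)$ is positive. Suppose $\Xi_{\ell,r}$ is added to the acceptance probabilities of one frame. By (b), this does not affect (\ref{busy}) in later frames. At offset $n'$ of the same frame, the left side of (\ref{busy}) changes by
\[
U_{\ell,r}(n')=\sum\nolimits_{n\le n'}\Xi_{\ell,r}(n)\bar F^\circ(n'-n)=\sum\nolimits_{n\le n'}\Xi_{\ell,r}(n)+O(\eps^2).
\]
By (a), this vanishes on $X_\ell$ except at the two write points of triple $r$.

Let $K_{\ell,r}(n)$ be coefficients to be chosen, indexed by the read points $n$ of both patterns. For each write point $n'$ of triple $r$ of $X_\ell$, put
\[
J(P+n'-n)=-K_{\ell,r}(n)\,U_{\ell,r}(n'),
\]
and put $J=0$ elsewhere. By (\ref{sidon}), $J$ is well defined and $J(P)=0$. Define $\bar F=\bar F^\circ+J$, that is, $f(s)=f^\circ(s)+J(s-1)-J(s)$. Condition (\ref{cal}) is preserved, because $q(s)=q(s+1)$ on the support of $J$.

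In a coded schedule, two arrivals whose distance lies in $[P-w,P+w]\setminus\{P\}$ are extras of consecutive frames, since $w<n_1$. By (\ref{sidon}), $J$ therefore acts only from read points of one frame to write points of the next. Consequently, the vector
\begin{equation}\label{ansatz}
x_{kP+n}=x^\circ_{kP+n}+\sum\nolimits_{r=0}^Dz_{k,r}\,\Xi_{\ell_k,r}(n)
\end{equation}
solves (\ref{busy}) for $f$, provided that
\begin{equation}\label{zrec}
z_{k,r}=\sum\nolimits_nK_{\ell_k,r}(n)\,x_{(k-1)P+n}\qquad(0\le r\le D).
\end{equation}
Here $n$ runs over the read points of $X_{\ell_{k-1}}$.

For a read point $n$, write $x^\circ(n)>0$ for its value in (\ref{x0}). For $1\le r,j\le D$ and $\ell,\ell'\in\{1,2\}$, set $K_{\ell,r}(t_{\ell',j})=\delta(M_\ell)_{rj}$. Choose $K_{\ell,r}(t_{\ell',*})$ so that the sum of $K_{\ell,r}(n)x^\circ(n)$ over the read points of $X_{\ell'}$ is $\delta(M_\ell\alpha)_r$. For $z_k=(z_{k,1},\dots,z_{k,D})^{\mathsf T}$, equation (\ref{zrec}) becomes $z_k=\delta M_{\ell_k}(z_{k-1}+\alpha)$. If $\delta\|M_\ell\|_\infty<1$ for both letters, it has the periodic solution
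\begin{equation}\label{zsol}
z_k=\sum\nolimits_{j\ge1}\delta^jM_{\ell_k}\cdots M_{\ell_{k-j+1}}\alpha.
\end{equation}
Triple $0$ contains no read point. So (\ref{zrec}) simply defines $z_{k,0}$, and the coefficients $K_{\ell,0}(n)$ are still free. We use them to set the excess.

The excess differs from its value zero in Lemma \ref{L4} in two ways. First, the terms added in (\ref{ansatz}) are multiplied by the unperturbed values $c(a)$. By (\ref{affine}), this gives $z_{k,r}\sigma_{\ell_k,r}$, where
\[
\sigma_{\ell,r}=\sum\nolimits_nn^2\Xi_{\ell,r}(n)+O(\eps)
\]
depends on no other letter. Second, by (\ref{ctail}), $J$ changes $c((k-1)P+n)$ at a read point by $\sum_rK_{\ell_k,r}(n)\tau_{\ell_k,r}(n)$, where
\[
\tau_{\ell,r}(n)=-\sum\nolimits_{n'}U_{\ell,r}(n')\big((n'+y_{n'}-n)^2-(n'-n)^2\big)=\sum\nolimits_{n'}n'^2\,\Xi_{\ell,r}(n')+O(\eps^2).
\]
Here $y_{n'}$ is the gap after $n'$ in $X_\ell$, and the last step is summation by parts. Using (\ref{zrec}), we obtain
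\[
\ex(A)=\sum\nolimits_k\sum\nolimits_nL_{\ell_k}(n)\,x_{(k-1)P+n},\qquad L_\ell(n)=\sum\nolimits_{r=0}^DK_{\ell,r}(n)\big(\sigma_{\ell,r}+\tau_{\ell,r}(n)\big).
\]
For small $\eps$ we have $\sigma_{\ell,0}+\tau_{\ell,0}(n)>0$. So $K_{\ell,0}(n)$ can give $L_\ell(n)$ any value. Choose $L_\ell(t_{\ell',j})=\delta\beta_j$, and choose $L_\ell(t_{\ell',*})$ so that $L_\ell(n)x^\circ(n)$ sums to zero over the read points of $X_{\ell'}$. Then $\ex(A)=\delta\sum_k\beta^{\mathsf T}z_k$, which is (\ref{series}) by (\ref{zsol}).

All coefficients $K_{\ell,r}(n)$ are proportional to $\delta$ and affine in $\beta$, and they are obtained by rational operations. Take $\delta$ so small that also $|J|\le\theta/4$. Then $f$ is a distribution with full support and satisfies item 1. By Lemma \ref{L2}, (\ref{ansatz}) is its true acceptance vector. Item 2 follows because each $\Xi_{\ell,r}$ sums to zero.
\end{IEEEproof}

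\section{Discrete Age of Information of System with Designed Service Time: General Arrivals Case}\label{sec4}

In this section $f$ is any distribution from Theorem \ref{T1}, and $A$ is an arbitrary cyclic schedule. The constants do not depend on $A$, on the automaton or on $\delta$. We often use $0\le x_a\le1$, $N=\Theta(\eps^{-4})$ and $\theta=O(N^{-3})$. Write
\[
\ex(A)=\sum\nolimits_t\sum\nolimits_{a<t}x_af(t-a)\,\varphi(a,t),\qquad\varphi(a,t)=([t]_A-a-P)^2-q(t-a)^2,
\]
where $t$ runs over one period. We \emph{charge} the term $(a,t)$ to the slot $t-1$ in which the packet is delivered. All counts and totals below are per period.

A frame is \emph{regular} if three adjacent frames directly precede it. A slot is \emph{irregular} if it lies in no regular frame. A regular frame is \emph{empty} if its pattern is $\emptyset$, \emph{coded} if its pattern is $X_1$ or $X_2$, and \emph{bad} otherwise. A \emph{run} is a maximal sequence of adjacent regular frames that are all empty or all coded. Let $I_0$, $I_1$ and $I_2$ be the numbers of irregular slots, bad frames and runs. We show that these three kinds of defect cost at least a constant times $1$, $\eps^2$ and $\eps^3$, respectively.

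\begin{Lemma}\label{L5}
For small $\eps$, the total charge of the irregular slots is at least $c_0I_0$.
\end{Lemma}

\begin{IEEEproof}
Let $s=t-a$. If $s\le P$, then $\varphi(a,t)\ge0$. Otherwise $\varphi(a,t)\ge(s-P)^2-s^2\ge-2Ps$. Since $\sum_{s>P}sf(s)=O(\eps^2)$, the negative terms charged to any one slot add up to at least $-C\eps^2$.

Let $b$ be an arrival outside all frames. Since $\sum_{s>W}\bar F(s)=O(\eps)$, equation (\ref{busy}) gives $\sum_{a=b-W}^bx_a\ge1/2$. An arrival $a\in[b-W,b]$ is also outside all frames, because a frame containing it would contain $b$. Hence $G=[a+W+1]_A-a$ differs from $P$. Also $G\ge y_b$, so
\[
\varphi(a,a+W+1)=(G-P)^2\ge\frac G{P+1}\ge\frac{y_b}{P+1}.
\]
This term is charged to the slot $a+W$, which is irregular. We have $f(W+1)\ge1/2$, and each $a$ is used for at most $W+1$ arrivals $b$. So these terms add up to at least $\sum_by_b/(4(P+1)(W+1))$. Finally, $\sum_by_b$ is the number of slots outside all frames, and this is at least $I_0/(3P+1)$.
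\end{IEEEproof}

Now consider a frame with head $b$ and pattern $X$, directly preceded by another frame. Split its charge as $e^{\rm loc}+e^{\rm unif}$, according to the split of $f$ into the \emph{local part} $f-\theta\mathbf 1_{[1,N]}$ and the \emph{uniform part} $\theta\mathbf 1_{[1,N]}$. We express $1-x_b$ by (\ref{busy}), and $x_{b+n}$ for $n\in X$ by (\ref{flow}). These expressions and the two charges are linear in $x$. The coefficient of $x_a$ depends on $A$ only through $X$.

Table \ref{tab} lists the coefficients that come from the local part, read off from (\ref{f0}). The atom at $W+1$ takes every arrival of a frame to the next head. The atom at $P-w$ does the same for a head. Both give $\varphi=0$ when the service begins at a head. Arrivals before the preceding frame contribute $O(\eps^2)$ in total. They contribute nothing if that frame is itself directly preceded by a frame, because the local part is supported in $[1,P+W]$.

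\begin{table}[!ht]
\renewcommand{\arraystretch}{1.25}
\caption{Coefficient of $x_a$ Contributed by the Local Part of $f$}
\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Quantity}&\textbf{Preceding head}&\textbf{Preceding extra}&\textbf{Own head}&\textbf{Own extra at offset $n'$}\\
\hline
$1-x_b$&$O(\eps^2)$&$O(\eps)$&$0$&$0$\\
$x_{b+n}$&$O(\eps^2)$&$O(\eps)$&$O(\eps^2)$&$O(\eps^2)$\\
$e^{\rm loc}$&$O(\eps^2)$&$O(\eps)$&$O(\eps^2)$&$n'^2+O(\eps)$\\
\hline
\end{tabular}
\end{table}

The uniform part involves only $a\in[b-N,b+P)$. Its coefficients are $O(N^{-2})$ in $1-x_b$ and in $e^{\rm unif}$, and they are $O(N^{-3})$ in $x_{b+n}$.

\begin{Lemma}\label{L6}
In every regular frame, and in the frame that precedes it, the head $b$ and the extras $b+n$ satisfy
\begin{equation}\label{small}
x_b=1-O(\eps^2),\qquad x_{b+n}=O(\eps^2).
\end{equation}
A regular frame with head $b$ and pattern $X$ has $e^{\rm loc}=\eps^2\Phi_g(X)+O(\eps^3)$ and
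\begin{equation}\label{unif}
e^{\rm unif}=2\theta\,\Omega_X\sum\nolimits_{a=b-N}^{b-1}(b-a)x_a+O(N^{-2}),
\end{equation}
where $\Omega_X\le0$ depends only on $X$, and $\Omega_\emptyset=0$. In particular, for small $\eps$ a bad frame has charge at least $c_0\eps^2$.
\end{Lemma}

\begin{IEEEproof}
By Table \ref{tab}, $1-x_b$ and $x_{b+n}$ are $O(\eps\nu+\eps^2)$, where $\nu$ is the sum of $x$ over the preceding extras. In a sequence of adjacent frames they are thus $O(\eps)$ in the second frame, and $O(\eps^2)$ from the third frame on. This proves (\ref{small}).

By (\ref{flow}) and (\ref{small}), $x_{b+n}$ in a regular frame equals $\eps^2$ times the mass of $g$ caught at $n$, up to $O(\eps^3)$. Up to the same error, $e^{\rm loc}$ consists of the short services from $b$, the long services from $b-P$, and $\sum_nn^2x_{b+n}$. These add up to $\eps^2\Phi_g(X)$.

For $t\in(b,b+P]$ and $s=t-a$, put $\omega=[t]_A-t$ and $\omega'=P\lceil s/P\rceil-s$. Then
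\[
\varphi(a,t)=(\omega-\omega')(2s-2P+\omega+\omega')=2(b-a)(\omega-\omega')+O(1).
\]
As $t$ varies, $\omega'$ takes each value $0,\dots,P-1$ once, while $\omega\le b+P-t$. So $\Omega_X=\sum_t(\omega-\omega')$ has the stated properties. For $b+P-N\le a\le b$, all these $t$ satisfy $1\le s\le N$. The remaining $O(1)$ values of $a$ contribute $O(\theta N)$. This proves (\ref{unif}). Hence $e^{\rm unif}=O(1/N)=O(\eps^4)$, and the last claim follows from Lemma \ref{L3}.
\end{IEEEproof}

Inside a run we cannot afford any fixed error per frame, since runs may be arbitrarily long. We therefore compare each finite run with the cyclic schedule $A'$ obtained by repeating that run in both directions. This is a translate of $P\Z$ or of a coded schedule. We compute $\ex(A')$ with the length of the run as period.

\begin{Lemma}\label{L7}
Suppose all runs are finite. For small $\eps$, their total charge is at least
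\[
\sum\nolimits_{\rm runs}\ex(A')+c_0\eps^3I_2-C\eps^2I_0-C\eps^3I_1.
\]
\end{Lemma}

\begin{IEEEproof}
Number the frames of a run by $k=1,2,\dots$, and let $b_k$ be their heads. Frame $0$ is the preceding frame, whose pattern may differ between $A$ and $A'$. Let $x'$ be the acceptance vector of $A'$, and let $d=x-x'$. Let $\partial_k^{\rm loc}$ and $\partial_k^{\rm unif}$ be the charges of frame $k$ in $A$ minus those in $A'$. The charge of the run is $\ex(A')+\sum_{k\ge1}(\partial_k^{\rm loc}+\partial_k^{\rm unif})$.

\emph{Step 1: the size of $d$.} Put
\[
p_k=|d_{b_k}|,\qquad\nu_k=\sum\nolimits_{n=1}^W|d_{b_k+n}|,\qquad\chi_k=\eps p_k+\nu_k,\qquad\Gamma_k=N^{-2}\sum\nolimits_{a=b_k-N}^{b_k-1}|d_a|.
\]
For $k\ge1$, frame $k$ has the same pattern in both schedules, so we may subtract their linear expressions. By Table \ref{tab} and the bounds for the uniform part,
\begin{equation}\label{rec}
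p_k\le C(\eps\chi_{k-1}+\Gamma_k),\qquad\nu_k+|\partial_k^{\rm loc}|\le C(\eps\chi_{k-1}+\eps^2\Gamma_k),\qquad\chi_k\le C\eps(\chi_{k-1}+\Gamma_k).
\end{equation}
For the second bound we substituted the first and absorbed a term $O(\eps^2\nu_k)$. We have $\chi_0=O(\eps^2)$ by (\ref{small}), and always $\Gamma_k=O(\eps^4)$. Therefore
\begin{equation}\label{point}
p_1,\ \nu_1,\ \partial_1^{\rm loc}=O(\eps^3),\qquad p_k,\ \nu_k=O(\eps^4)\quad(k\ge2).
\end{equation}

Let $Z$ and $\Gamma$ be the sums of $p_k+\nu_k$ and of $\Gamma_k$ over the frames $k\ge1$ of all runs. Summing the last bound of (\ref{rec}) shows that the corresponding sum of $\chi_k$ is at most $C(\eps^3I_2+\eps\Gamma)$. The other two bounds then give
\begin{equation}\label{sums}
Z\le C(\eps^3I_2+\Gamma),\qquad\sum\nolimits_{\rm runs}\sum\nolimits_{k\ge2}|\partial_k^{\rm loc}|\le C(\eps^4I_2+\eps^2\Gamma).
\end{equation}

Call frame $k$ \emph{deep} if its \emph{window} $[b_k-N,b_k)$ lies inside its run, and \emph{shallow} otherwise. There are $O(NI_2)$ shallow frames. The deep frames contribute at most $CZ/N$ to $\Gamma$. At most $O(NI_0)$ frames have an irregular slot in their window, and each contributes $O(1/N)$. The window of any other shallow frame is covered by adjacent regular frames, which are aligned with the frames of $A'$. There (\ref{small}) gives $d_a=O(\eps^2)$, so $\Gamma_k=O(\eps^2/N)$. Thus $\Gamma\le C(Z/N+I_0+\eps^2I_2)$. With (\ref{sums}), this yields
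\begin{equation}\label{interior}
Z+\Gamma\le C(I_0+\eps^2I_2),\qquad\sum\nolimits_{\rm runs}\sum\nolimits_{k\ge2}|\partial_k^{\rm loc}|\le C(\eps^2I_0+\eps^4I_2).
\end{equation}

\emph{Step 2: the first frame of a run.} Suppose frame $0$ belongs to a run, necessarily of the other kind. A service of length $P-w$ from its offset $n\in[n_1,W]$ frees the server at offset $n-w\in[1,n_1]$ of frame $1$. By Table \ref{tab}, (\ref{small}) and (\ref{point}), this is the only source of terms larger than $O(\eps^4)$ in $\nu_1$ and $\partial_1^{\rm loc}$.

If frame $0$ is coded and frame $1$ is empty, then $d_{b_0+n}=\eps^2\xi_\ell(n)+O(\eps^3)$ for the letter $\ell$ of frame $0$. Such a service has $\varphi=(P-n)^2\ge4W^2$. Hence
\[
\partial_1^{\rm loc}\ge4W^2\mu\eps^3-C\eps^4.
\]
If frame $0$ is empty and frame $1$ is coded, then $d_{b_0+n}=-\eps^2\xi_\ell(n)+O(\eps^3)$, where $\ell$ is the last letter of the run. In $A'$, such a service is followed by the first extra $n'$ of frame $1$, and has $\varphi=(n'-n)^2\le W^2$. It also gives $d_{b_1+n'}=-\mu\eps^3+O(\eps^4)$, which enters $\partial_1^{\rm loc}$ with coefficient $n'^2+O(\eps)$. Hence
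\[
\partial_1^{\rm loc}\ge-2W^2\mu\eps^3-C\eps^4.
\]

At most $I_0+I_1$ runs do not directly follow another run, and for these we use (\ref{point}). The two kinds of junction alternate along adjacent runs, so their numbers differ by at most $I_0+I_1$. It follows that
\begin{equation}\label{walls}
\sum\nolimits_{\rm runs}\partial_1^{\rm loc}\ge(W^2\mu\eps^3-C\eps^4)I_2-C\eps^3(I_0+I_1).
\end{equation}

\emph{Step 3: the uniform part.} Its coefficients are $O(N^{-2})$, so the deep frames contribute at least $-CZ/N$ to $\sum\partial_k^{\rm unif}$. For a shallow empty frame, (\ref{unif}) gives $\partial_k^{\rm unif}=O(N^{-2})$.

Consider a shallow coded frame. Let $H_k$ count the irregular slots, bad frames and first frames of runs that meet its window. Over any other frame meeting the window, the sum of $x$ is at most $\bar x+C\eps^4$. For coded frames this follows from (\ref{point}) and item 2 of Theorem \ref{T1}. For empty frames it follows from $\bar x>1$. On the other hand, $x'$ sums to exactly $\bar x$ over each frame of $A'$. Since $\eps^4N=O(1)$, the sum of $d_a$ over any subinterval of the window is at most $C(1+H_k)$. Therefore
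\[
\sum\nolimits_{a=b_k-N}^{b_k-1}(b_k-a)d_a=\sum\nolimits_{j=1}^N\sum\nolimits_{a=b_k-N}^{b_k-j}d_a\le CN(1+H_k).
\]
Because $\Omega_X\le0$, equation (\ref{unif}) gives $\partial_k^{\rm unif}\ge-CN^{-2}(1+H_k)$. Each object counted by $H_k$ meets $O(N)$ windows. Using also (\ref{interior}), we obtain
\begin{equation}\label{far}
\sum\nolimits_{\rm runs}\sum\nolimits_{k\ge1}\partial_k^{\rm unif}\ge-C\eps^4(I_0+I_1+I_2).
\end{equation}
The lemma follows from (\ref{interior}), (\ref{walls}) and (\ref{far}).
\end{IEEEproof}

\begin{Theorem}\label{T2}
Let $\eps$ be small in terms of $D$, and let $f$ be a distribution from Theorem \ref{T1}. Then $\av_{\rm per}=\av(P\Z)$. Periodic arrivals are optimal among all arrival processes if and only if the sum (\ref{series}) is nonnegative for every periodic sequence $(\ell_k)$.
\end{Theorem}

\begin{IEEEproof}
A cyclic schedule with an infinite run is a translate of $P\Z$ or of a coded schedule. For any other cyclic schedule, Lemmas \ref{L5}, \ref{L6} and \ref{L7} give
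\begin{equation}\label{total}
\ex(A)\ge\sum\nolimits_{\rm runs}\ex(A')+(c_0-C\eps^2)I_0+(c_0\eps^2-C\eps^3)I_1+c_0\eps^3I_2\ge\sum\nolimits_{\rm runs}\ex(A').
\end{equation}
A frame contains a gap longer than $P/2$. So the schedule $y\Z$ has no frames if $y\ne P$, and (\ref{total}) gives $\ex(y\Z)\ge0$. By (\ref{sign}), $\av_{\rm per}=\av(P\Z)$.

If (\ref{series}) is negative for some sequence, the corresponding coded schedule has average AoI below $\av_{\rm per}$. If it is always nonnegative, then (\ref{total}) shows that every cyclic schedule has nonnegative excess. Lemma \ref{L1} then gives $\av^*=\av(P\Z)$.
\end{IEEEproof}

\section{Undecidability and Several Consequences}\label{sec5}

An instance of Post's correspondence problem with seven pairs is a list $(u_1,v_1),\dots,(u_7,v_7)$ of pairs of binary words. A solution is a nonempty sequence $i_1,\dots,i_n$ with $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$. Matiyasevich and S\'enizergues \cite{matiyasevich} proved that no algorithm decides whether such an instance has a solution.

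\begin{Theorem}\label{T3}
There are an integer $N$ and a rational distribution $f^\circ$ with full support on $\{1,\dots,N\}$ such that the following holds for the system of Section \ref{sec2}. For every neighborhood of $f^\circ$, no algorithm decides, given a rational service distribution on $\{1,\dots,N\}$ in that neighborhood, whether periodic arrivals are optimal.
\end{Theorem}

\begin{IEEEproof}
Write the words $u_i,v_i$ with the digits $1,2$, and read them as integers in base $3$. Distinct words then give distinct integers. Encode a nonempty sequence $i_1,\dots,i_n$ by the \emph{code word}
\[
2\,2\,1^{i_1}\,2\,1^{i_2}\,2\cdots2\,1^{i_n}\,2\,2.
\]
One fixed deterministic finite automaton recognizes the code words, and knows $i$ when it reads the letter $2$ that closes a block $1^i$.

Give each of its states six coordinates. The coordinates of the current state hold $(1,u,v,u^2,uv,v^2)$, starting from $u=v=0$, and all other coordinates are zero. When a block $1^i$ is closed, apply
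\[
u\mapsto3^{|u_i|}u+u_i,\qquad v\mapsto3^{|v_i|}v+v_i,
\]
where $|u_i|$ and $|v_i|$ are the word lengths. This acts linearly on the six coordinates. Let the output be $2(u-v)^2-1$ in accepting states and $0$ in other states. We obtain a rational weighted automaton whose dimension $D$ is the same for all instances. Its weight is $-1$ on code words of solutions, at least $1$ on other code words, and $0$ on all remaining words.

Fix $\eps$ for this $D$ as in Theorem \ref{T2}. This fixes $N$ and $f^\circ$. Given an instance, compute $f$ by Theorem \ref{T1}, with a rational $\delta$ so small that $f$ lies in the given neighborhood.

If the instance has no solution, then $R\ge0$, and periodic arrivals are optimal by Theorem \ref{T2}. If $i_1,\dots,i_n$ is a solution, repeat the word $2\,2\,1^{i_1}\,2\cdots2\,1^{i_n}$ periodically. The factor $22$ occurs once per period, while a code word contains $22$ only at its two ends. So the only code word occurring in this sequence is that of the solution. The sum (\ref{series}) is then negative, and periodic arrivals are not optimal. An algorithm for our problem would therefore decide Post's correspondence problem with seven pairs.
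\end{IEEEproof}

In the following corollaries, $N$ is the integer of Theorem \ref{T3}. The first one excludes closed-form criteria, even those with arbitrary real constants.

\begin{Corollary}\label{C1}
The set of distributions on $\{1,\dots,N\}$ for which periodic arrivals are optimal is not semialgebraic. More generally, it is not first-order definable over the reals from addition, multiplication, exponentiation and real constants.
\end{Corollary}

\begin{IEEEproof}
For $0<t\le1$, give the word $2\,1^n\,2$, $n\ge1$, the weight $(1-tn)^2-t^2/16$, and give all other words the weight zero. A finite automaton carrying $(1,n,n^2)$ produces these weights, and we pad it with zeros to dimension $D$. Only $\beta$ depends on $t$, and it does so polynomially. One value of $\delta$ is admissible for all $t$, so Theorem \ref{T1} gives a polynomial curve $t\mapsto f_t$ of distributions.

In the periodic repetition of $2\,1^n$, the only factor that can have nonzero weight is $2\,1^n\,2$. By Theorem \ref{T2}, periodic arrivals are therefore optimal for $f_t$ exactly when $|1/t-n|\ge1/4$ for all $n\ge1$. This set of $t$ has infinitely many connected components. By Wilkie's theorem \cite{wilkie}, every subset of the real line that is definable in the stated language has finitely many.
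\end{IEEEproof}

The second corollary concerns the renewal arrivals analyzed in \cite{zhang,soysal,cao}.

\begin{Corollary}\label{C2}
For rational distributions on $\{1,\dots,N\}$, the equality $\av_{\rm ren}=\av_{\rm per}$ is decidable, and the equality $\av_{\rm ren}=\av^*$ is undecidable.
\end{Corollary}

\begin{IEEEproof}
With i.i.d. interarrival times $Y$, the gaps $G$ between accepted packets are i.i.d. The calculation of Lemma \ref{L2} gives $\av=\E[S]-\frac12+\E[G^2]/(2\E[G])$, and $\av$ is infinite if $\E[Y^2]=\infty$. A constant $Y=y\ge N$ gives $G=y$. So $\av_{\rm per}$ is a minimum over $y\le N$, and $\lambda=\av_{\rm per}-\E[S]+\frac12$ is a computable rational number with $\lambda\le N/2$.

A renewal process beats $\av_{\rm per}$ exactly when $\E[G^2-2\lambda G]<0$. An interarrival time of at least $N$ always ends with an accepted packet. So replacing $Y$ by $\min(Y,N)$ either leaves $G$ unchanged or lowers it to a value at least $N$. This does not increase $G^2-2\lambda G$, and we may assume $Y\le N$. Then $\E[G^2-2\lambda G]$ is a computable rational polynomial in the $N$ probabilities of $Y$. Whether it takes a negative value on the simplex is decidable by Tarski's theorem \cite{tarski}.

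Periodic arrivals are optimal exactly when both equalities hold. By Theorem \ref{T3}, the second one must be undecidable.
\end{IEEEproof}

\begin{Corollary}\label{C3}
Consider rational distributions $f$ with full support on $\{1,\dots,N\}$. Whenever periodic arrivals are not optimal, some cyclic schedule beats them. However, no computable function of $f$ bounds the least period of such a schedule.
\end{Corollary}

\begin{IEEEproof}
The first claim follows from Lemma \ref{L1}. Given a computable bound, we could evaluate all cyclic schedules up to that period exactly by Lemma \ref{L2}, and compare them with $\av_{\rm per}$. This contradicts Theorem \ref{T3}.
\end{IEEEproof}

\section{Conclusion}\label{sec6}

We studied the choice of the packet arrival process for a discrete time, non-preemptive, bufferless system without feedback or rate constraint. A single bounded service distribution can make average AoI reproduce the weights of any weighted automaton. As a result, no algorithm and no semialgebraic criterion determines when periodic arrivals are optimal, and no algorithm determines when renewal arrivals suffice. An effective characterization must therefore restrict the service distribution or allow an error, and Lemma \ref{L1} shows that any positive error makes the minimum computable. The bound $N$ in our construction is very large, and the gains over periodic arrivals are very small. The proof does not cover preemptive service, continuous time, or a prescribed arrival rate.

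\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{survey} R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 5, 2021.

\bibitem{zhang} J. Zhang, H. Xu, D. Cao, Y. Xu, M. Chen, and C. Lin, ``On discrete age of information of status updating system with general packet arrival processes,'' arXiv:2601.09302, 2026.

\bibitem{soysal} A. Soysal and S. Ulukus, ``Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 11, 2021.

\bibitem{cao} D. Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.

\bibitem{talak} R. Talak, S. Karaman, and E. Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.

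\bibitem{wegener} M. Wegener and E. A. Jorswieck, ``Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules,'' arXiv:2608.02231, 2026.

\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.

\bibitem{paz} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{madani} O. Madani, S. Hanks, and A. Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artificial Intelligence}, vol. 147, 2003.

\bibitem{blondel} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, 2003.

\bibitem{chatterjee} K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, ``Ergodic unobservable MDPs: Decidability of approximation,'' arXiv:2405.12583, 2024.

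\bibitem{gamarnik} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, no. 2, pp. 272--293, 2002.

\bibitem{katz} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol. 19, no. 5, pp. 2008--2037, 2009.

\bibitem{turakainen} P. Turakainen, ``Generalized automata and stochastic languages,'' \emph{Proc. Amer. Math. Soc.}, vol. 21, 1969.

\bibitem{peierls} R. Peierls, ``On Ising's model of ferromagnetism,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 32, 1936.

\bibitem{matiyasevich} Y. Matiyasevich and G. S\'enizergues, ``Decision problems for semi-Thue systems with a few rules,'' \emph{Theoret. Comput. Sci.}, vol. 330, no. 1, pp. 145--169, 2005.

\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.

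\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. University of California Press, 1951.

\end{thebibliography}

\end{document}
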